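# Randomized Quasi-Monte Carlo Rates for Discrete-Event Simulation with Affine Tests and Light-Tailed Run Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample performances of discrete-event systems, and their generalized likelihood ratio (GLR) derivative estimators, are often discontinuous functions of an unbounded number of inputs. We show that randomized quasi-Monte Carlo can still improve the convergence rate, without smoothing or importance sampling. The model must branch only on affine functions of independent inputs. The input densities must satisfy a piecewise analyticity condition, and the output must have a polynomial form that allows GLR weights with finite moments. The inputs are produced by an exact generator driven by a randomly shifted Kronecker sequence.

For almost every generating vector, the unbiased average of $m$ runs has variance $O(m^{-2+\epsilon})$ if the run length has all exponential moments. This covers generalized semi-Markov processes with finitely many event types over a finite horizon. One exponential moment gives variance $O(m^{-1-\eta})$ for some $\eta>0$. For finite-state processes whose lifetimes are exponential or have bounded densities with bounded support, a biased extrapolation estimates steady-state means with error $O(m^{-1+\epsilon})$ in probability. In contrast, scrambled Sobol' points with inversion gain no power of $m$, even for a Poisson count. These rates are asymptotic, and the constants can be very large.

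## 1 Introduction

A discrete-event simulation draws interarrival times, service times and other inputs, adds them to obtain event times, and compares these times to decide what happens next. Its output typically jumps when two events change order. The number of inputs is also unbounded, since any number of customers may arrive in a day or in a busy period. Derivative estimators inherit both features. For example, the GLR method [19] multiplies a discontinuous sample performance by a weight, which gives an unbiased derivative estimator but leaves the jumps in place.

Randomized quasi-Monte Carlo (RQMC) can reduce the variance of an average of $m$ runs from $O(m^{-1})$ to nearly $O(m^{-2})$, or less, for smooth integrands [4]. For discontinuous integrands in dimension $d$, He and Wang [10] obtain $O(m^{-1-1/(2d-1)+\epsilon})$ with scrambled nets; see also [15]. This gain vanishes as $d$ grows. Conditional Monte Carlo (CMC) restores a fast rate when integrating out a suitable input makes the integrand smooth [6], [14].

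Peng et al. [18] combine GLR, CMC and RQMC for an activity network, a queue and a barrier option. They report substantial variance reductions in several cases, and none that is detectable for a second-order sensitivity of the queue. Queues with an unbounded number of inputs are studied experimentally in [13] and [14]. Array-RQMC has rate guarantees for certain chains over a fixed number of steps [12], [5], but it reorders the simulated states at each step. These works leave open whether an ordinary average of complete discrete-event runs can converge at a better exponent than Monte Carlo.

In this work, we show that it can. In all three models of [18], the discontinuities lie on hyperplanes when they are expressed in the natural inputs, such as durations and log-returns. Generating these inputs by inversion bends the hyperplanes. We replace inversion by an exact generator that keeps them flat, and we leave the model logic unchanged. Under conditions (A.1) and (A.2) below on the densities and the output, we prove the following.

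1. For generalized semi-Markov processes with finitely many event types over a finite horizon, almost every randomly shifted Kronecker sequence gives variance $O(m^{-2+\epsilon})$.
2. For regenerative cycles whose number of events has an exponential moment, the variance is $O(m^{-1-\eta})$ for some model-dependent $\eta>0$.
3. If the state space is finite, and each lifetime is exponential or has a bounded density with bounded support, steady-state means can be estimated with error $O(m^{-1+\epsilon})$ in probability from $O(m\log m)$ events. This estimator is biased.

The closest earlier results concern a fixed dimension, where flat boundaries are known to be favorable for lattices [21]. In particular, Colzani, Gigante and Travaglini [2] obtain lattice rules with error $O(m^{-1}\log^d m)$ for polyhedra with prescribed facet directions. Their constant depends on the dimension and the directions. A run of unbounded length involves infinitely many polyhedra of growing dimension, so this dependence is the main difficulty. We use a Fourier bound that is only exponential in the number of simulation steps and is uniform over all directions.

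Several of our tools are classical. The use of the Hilbert transform for polyhedral multipliers is standard [22], as is averaging a fractional power of the error over random generating vectors [8]. Our generator belongs to the tradition of comparison and composition methods [23], [3]. The steady-state result combines a quasi-compactness argument in the style of [24] with Padé approximation [1], where the denominator is chosen by optimization, as in adaptive filtering [11].

Section 2 describes the models and the generator, and Section 3 states the convergence rates. Applications follow in Section 4, lower bounds in Section 5, and conclusions in Section 6. The proofs are in the appendix.

## 2 Affine Programs

An *affine program* performs steps of two kinds until it stops.

- A *draw* produces a new input $X_i$, independently of the past, from one of finitely many densities.
- A *test* determines whether $\ell(X)\le 0$, where $\ell$ is an affine function of the inputs drawn so far.

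The *history* is the list of previous steps and test outcomes. It determines whether the program stops and, if not, which density or which $\ell$ is used next. The *run length* $\tau\ge1$ is the total number of steps. On stopping, the program returns an output $Y$, and we want to estimate $\mu=\mathbb E[Y]$. Maxima, minima and indicators of affine functions are evaluated by tests. Discrete random choices are tests on a uniform input.

**Example 1.** *A generalized semi-Markov process (GSMP) [7] here has countably many states and $n_0<\infty$ event types. Each state has a nonempty set of active events, whose clocks run down at unit speed. The first clock to expire triggers an event, with ties broken in a fixed order. The next state is drawn from a distribution that depends on the current state and event and has a uniformly bounded number of atoms. Clocks that are no longer active are cancelled. Each active event without a running clock receives a fresh positive lifetime from the density of its type. The process starts in a fixed state with fresh clocks.*

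*Given the history, all event times are sums of inputs. A GSMP is therefore simulated by an affine program with a bounded number of steps per event.*

**Example 2.** *Let the inputs have densities $f_i$, and let $g(x;\theta)=Jx+b(\theta)$ with $J$ invertible. The GLR estimator of $\partial\mathbb E[\varphi(g(X;\theta))]/\partial\theta$ in [19], [18] is*

$$\varphi(g(X;\theta))\sum_i\big[\partial_\theta\log f_i(X_i)-v_i\,\partial_x\log f_i(X_i)\big],\qquad v=J^{-1}b'(\theta).$$

*If $\varphi$ is the indicator of a polyhedron, then on each terminal history this is a linear combination of functions of single inputs.*

Let $\mathcal A$ be the set of real power series

$$\phi(y)=1+\sum_{n\ge1}c_ny^n\qquad\text{with}\qquad\sum_{n\ge1}3^n|c_n|\le\tfrac12 .$$

We impose the following conditions.

**(A.1)** Each input density $f$ is concentrated on disjoint bounded intervals $(x_j,x_j+w_j)$, $j=1,2,\dots$, finite or countable in number. Their probabilities $\pi_j$ satisfy $\sum_j j^r\pi_j<\infty$ for every $r$. For $y\in(0,1)$, the function $f(x_j+w_jy)$ is a positive multiple of an element of $\mathcal A$.

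**(A.2)** There are constants $C_0$ and $D$ such that, on each terminal history, $Y$ is a finite linear combination of products of at most $D$ factors. The absolute values of the coefficients sum to at most $C_0\tau^D$. Each factor has one of two forms:

- $\rho(\ell(X))$, where $\ell$ is affine and $\rho:\mathbb R\to[0,1]$ is monotone;
- $\psi(X_i)$, where $\psi$ belongs to a fixed finite list attached to the density of $X_i$. Each such $\psi$ has finitely many intervals of monotonicity and finite moments of all orders under that density.

**Remark 1.** *Factors of the first form include discount factors and the conditional probabilities in conditional GLR estimators. The second form includes GLR weights with finite moments.*

*For the last requirement of (A.1), it suffices that $\log f$ extends holomorphically to the disc $|z-x_j|\le6w_j$ with $|f'/f|\le1/(18w_j)$. Then $|f(z)/f(x_j)-1|\le e^{1/3}-1<1/2$ on the disc, and Cauchy's estimate gives $|c_n|\le6^{-n}/2$. For small $\delta>0$, the following endpoints, $j\ge0$, meet this criterion and make $\pi_j$ decay geometrically.*

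| Density | Endpoints |
|---|---|
| Normal | $\pm\delta\sqrt j$ |
| Log-normal | $\exp(\pm\delta\sqrt j)$ |
| Proportional to $x^{\gamma-1}e^{-\lambda x^\beta}$ (exponential, gamma, Weibull) | $e^{-\delta j}$ and $(1+\delta j)^{1/\beta}$ |

*A uniform density needs only one interval.*

**Proposition 1.** *Under (A.1), each input can be generated exactly by an affine program that draws only $U(0,1)$ variables. On each terminal history, the generated value is an affine function of one of these variables. The run length of the generator has finite exponential moments of all orders.*

As usual in variate generation, we assume exact real arithmetic and treat mixture probabilities as known constants. We use this generator for every input, except that a $U(0,1)$ input is read directly. The program reads its uniforms in order from $U=(U_1,U_2,\dots)$, so that

$$Y=H(U),\qquad U\in[0,1)^\infty .$$

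The distribution of $Y$ is unchanged, and the expected number of steps increases by at most a constant factor.

## 3 Variance Reduction

In this section, we first treat unbiased averages of complete runs and then extrapolation to the steady state.

### 3.1 Randomly Shifted Kronecker Sequence

Let $\alpha$ and $\Delta$ be independent and uniform on $[0,1)^\infty$. Their coordinates can be generated when first needed and then stored. Define

$$U^{(j)}=(\Delta+j\alpha)\bmod 1,\qquad \hat\mu_m=\frac1m\sum_{j=1}^mH(U^{(j)}),\qquad V_m(\alpha)=\mathrm{Var}[\hat\mu_m\mid\alpha].\tag{1}$$

For every fixed generating vector $\alpha$, each $U^{(j)}$ is uniform, so $\hat\mu_m$ is unbiased. Its variance can be estimated from independent shifts $\Delta$.

**Theorem 1.** *Assume (A.1) and (A.2). For every $p\in(1,2)$ there is a $t>0$, and for every $t>0$ there is a $p\in(1,2)$, such that*

$$\Big(\mathbb E\Big[\sup_{m'\ge m}V_{m'}(\alpha)^{p/2}\Big]\Big)^{1/p}\le C\,\mathbb E[e^{t\tau}]\,m^{-1/p},\qquad m\ge1.\tag{2}$$

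*The second parameter and $C$ depend only on the first parameter, the densities, the functions $\psi$, $C_0$ and $D$. Consequently:*

*(i) If $\mathbb E[e^{t\tau}]<\infty$ for all $t$, then for almost every $\alpha$, $V_m(\alpha)=O(m^{-2+\epsilon})$ for every $\epsilon>0$.*

*(ii) If $\mathbb E[e^{t\tau}]<\infty$ for some $t>0$, then there is an $\eta>0$ such that $V_m(\alpha)=O(m^{-1-\eta})$ for almost every $\alpha$.*

No rank, transversality or monotonicity condition is imposed on the tests. The idea of the proof is to split $H$ according to the length of the run. The Fourier coefficients of the $k$th part have $\ell^q$ norm at most exponentially large in $k$, for any $q>1$, while their $\ell^2$ norm is exponentially small. Interpolation then makes the parts summable in $\ell^p$.

**Corollary 1.** *Consider a GSMP as in Example 1, with an output computed by a bounded number of further steps per event. Assume (A.1) and (A.2). Conclusion (i) holds for simulation over any fixed time interval $[0,T]$. Conclusion (ii) holds for a regenerative cycle that starts from the initial state, ends at an event identified by the history, and has a number of events with a finite exponential moment.*

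**Remark 2.** *The vector $\alpha$ should be drawn once and held fixed. If $\alpha$ is averaged over, the points in (1) are pairwise independent, and rare bad vectors restore the Monte Carlo variance. Alternatively, one can take the median over $l$ independent pairs $(\alpha,\Delta)$, as in [8]. When the right side of (2) is finite, Markov's and Hoeffding's inequalities show that the median has error $O(m^{-1/p})$ with probability at least $1-e^{-l/8}$.*

### 3.2 Steady-State Extrapolation

The exponent $\eta$ in Theorem 1 may be small, and Section 5 shows that this is unavoidable for general programs. For finite-state GSMPs, we can recover the rate of case (i) by extrapolating from short runs.

**(A.3)** The GSMP has finitely many states. Each lifetime is exponential or has a bounded density supported in $[0,b]$, where $b<\infty$.

Let $\xi_k$ consist of the state and the readings of the non-exponential clocks just after event $k$. By the memoryless property, $(\xi_k)_{k\ge0}$ is a Markov chain. Let $Y_k$ be a reward computed from the first $k+1$ events with a bounded number of further tests. We assume the following.

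**(A.4)** Each $Y_k$ satisfies (A.2), with constants and lists that do not depend on $k$. Moreover, $\mathbb E[Y_k\mid\xi_k]=h(\xi_k)$ for a bounded measurable $h$.

Examples are state indicators and holding costs between consecutive events. Put $a_k=\mathbb E[Y_k]$. The target is the steady-state mean

$$\mu_\infty=\lim_{n\to\infty}\frac1n\sum_{k<n}a_k .$$

For a power series $v(s)=\sum_kv_ks^k$, write $\|v\|_R=\sum_k|v_k|R^k$, and let $[v]_K$ be its truncation to degree $K$. Use the points (1) to simulate $m$ runs of $K+1$ events each. Let $\hat a_k$ be the average of $Y_k$ over these runs, and set

$$\widetilde B(s)=\Big[(1-s)\sum_{k=0}^K\hat a_ks^k\Big]_K .$$

Choose a real polynomial $\tilde v$ of degree at most $K$ that solves the linear program

$$\text{minimize }\ \|v\|_R+\|[v\widetilde B]_K\|_R\qquad\text{subject to }\ v(1)=1.\tag{3}$$

The estimator is $\tilde\mu_m=[\tilde v\widetilde B]_K(1)$. It uses only the simulated rewards.

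**Theorem 2.** *Under (A.1), (A.3) and (A.4), the limit $\mu_\infty$ exists. For every $\epsilon\in(0,1)$ there is a model-dependent $R_0>1$ with the following property. Fix $R\ge R_0$ and take $K=\lfloor(1-\epsilon)\log m/\log R\rfloor$. Then there is a constant $C$ such that, for all sufficiently large $m$,*

$$\mathbb P\big(|\tilde\mu_m-\mu_\infty|>Cm^{-1+\epsilon}\big)\le Cm^{-\epsilon/3},$$

*where the probability is over $\alpha$ and $\Delta$.*

The proof shows that the generating function of $(a_k)$ is meromorphic in the whole plane. Its finitely many poles in $|s|\le R$ represent the slow transients, and (3) cancels their effect without knowing their locations.

## 4 Applications

### 4.1 Single-Server Queue

Let $W_1=0$ and $W_n=\max\{0,W_{n-1}+S_{n-1}-A_n\}$. The service times $S_n$ and interarrival times $A_n$ are independent i.i.d. sequences with densities satisfying (A.1). Suppose the service density $f_S$ is bounded, positive and continuously differentiable on $(0,\infty)$, and that $\psi=f_S'/f_S$ is allowed in (A.2). Log-normal and exponential service times qualify. For $z>0$ and $n\ge2$, consider the GLR term

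$$G_n=\mathbf 1\{W_n\le z\}\psi(S_{n-1})+f_S(0^+)\mathbf 1\{W_{n-1}-A_n<z\}.$$

For log-normal service times, this is the density estimator in [18].

Condition on $S_1,\dots,S_{n-2}$ and all interarrival times. The conditional probability of $\{W_n\le z\}$ is $F_S(z+A_n-W_{n-1})$. Its derivative is almost surely the conditional mean of $G_n$, because

$$f_S(x)=f_S(0^+)\mathbf 1\{x>0\}+\mathbb E[\mathbf 1\{S\le x\}\psi(S)],\qquad x\ne0.$$

If the events $E_n$ are determined by these conditioning variables and $\sum_n\mathbb P(E_n)<\infty$, dominated convergence gives

$$\frac{\partial}{\partial z}\mathbb E\Big[\sum_{n\ge2}\mathbf 1_{E_n}\mathbf 1\{W_n\le z\}\Big]=\mathbb E\Big[\sum_{n\ge2}\mathbf 1_{E_n}G_n\Big].\tag{4}$$

First let $E_n$ be the event that customer $n$ arrives by time $T$. Dividing (4) by the expected number of arrivals gives the waiting-time density over the day, a quantity studied numerically in [14]. The number of arrivals has all exponential moments by Lemma 3 in the appendix. Hence the RQMC estimator of (4) has variance $O(m^{-2+\epsilon})$ for almost every $\alpha$.

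Next let $N$ be the number of customers in the first busy period, and let $E_n=\{n\le N+1\}$. Suppose $\mathbb E[S]<\mathbb E[A]$. Dividing (4) by $\mathbb E[N]$ gives the steady-state density on $(0,\infty)$. If $S$ has an exponential moment, then $\mathbb P(N>k)\le(\mathbb E[e^{s(S-A)}])^k$ decays geometrically for small $s>0$. Theorem 1(ii) then applies to both numerator and denominator. This steady-state conclusion excludes log-normal service times.

### 4.2 Barrier Option and Activity Network

In the jump-diffusion barrier model of [18], log-prices are affine in the normal increments and the normal jump sizes. Each GLR estimator is a combination of polyhedral indicators multiplied by one normal input. With Poisson jumps, the dimension is unbounded and the run length has all exponential moments, so Theorem 1(i) applies. It also applies to both GLR estimators for the activity network in [18], with the activity durations as inputs. Neither application requires CMC.

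### 4.3 Closed Queueing Network

Consider a closed network of first-come-first-served stations with Markovian routing and uniform or exponential service times. This is a GSMP satisfying (A.1) and (A.3). If it is ergodic, the long-run fraction of time in a set of states is a ratio of two steady-state mean rewards. Theorem 2 applies to both, and its exponent does not depend on the number of stations.

## 5 Lower Bounds

The next theorem gives limits on the exponents in Theorem 1. It also shows that the standard combination of inversion and scrambled Sobol' points does not achieve them.

**Theorem 3.**

*(a) Let $H(u)=\mathbf 1\{u_1\le z\}$. For any estimator based on the values of $H$ at $m$ points chosen in advance, possibly at random, there is a $z\in[0,1]$ for which the error is at least $1/(4m+4)$ with probability at least $1/2$.*

*(b) Fix $t>0$. For any estimator based on $m$ values of $H$, even at adaptively chosen points, there is an affine program with one uniform input, $|Y|\le1$ and $\mathbb E[e^{t\tau}]\le2e^{2t}$ for which the error is at least $\frac18m^{-1/2}(4m)^{-t/\log2}$ with probability at least $3/32$.*

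*(c) Let $Y$ count the arrivals of a unit-rate Poisson process in $[0,1]$, with interarrival times $-\log U_i$. Use the first $m=2^n$ Sobol' points, with nested uniform scrambling or with Matoušek's linear scrambling and a digital shift. For every $\epsilon>0$, the variance of the average is at least $m^{-1-\epsilon}$ for all sufficiently large $n$.*

By (a), the variance exponent $2$ cannot be improved by a method that fixes its points in advance and sees only the outputs. By (b), inequality (2) requires $1/p\le1/2+t/\log2$. For the model in (c), Corollary 1 gives variance $O(m^{-2+\epsilon})$.

## 6 Conclusions

For affine programs satisfying (A.1) and (A.2), discontinuities and an unbounded dimension do not prevent RQMC from improving the Monte Carlo exponent. The guaranteed improvement is governed by the tail of the run length, and it applies to GLR estimators as well as to sample performances.

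Our bounds grow at least exponentially with the run length, and we report no numerical experiments, so we make no claim about the sample size at which these rates appear. Nonlinear tests and heavy-tailed run lengths are not covered. We also leave open whether Theorem 2 extends to queues with infinite buffers.

## A Appendix

Throughout, $C$ denotes a constant whose value may change.

### Proof of Proposition 1

First select interval $j$ with probability $\pi_j$, by comparing one uniform with the cumulative probabilities. Doubling followed by bisection uses $O(1+\log j)$ tests. This cost has all exponential moments by (A.1). After an affine change of variable, it remains to sample a density on $(0,1)$ proportional to some $\phi\in\mathcal A$.

We proceed in rounds $r=1,2,\dots$. For each half $i\in\{0,1\}$ of the interval, expand $\phi((i+y)/2)=\sum_{n\ge0}b_ny^n$. The binomial theorem gives

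$$|b_0-1|+\sum_{n\ge1}5^n|b_n|\le\sum_{n\ge1}|c_n|\Big(\frac{1+5}2\Big)^n\le\frac12 .$$

Hence $b_0\ge1/2$ and $\sum_{n\ge1}5^n|b_n|\le b_0$. Put $\gamma=2(3/5)^{r+1}b_0$ and $b_n^\pm=\max\{\pm b_n,0\}$. Then

$$\phi\Big(\frac{i+y}2\Big)=\Big(b_0-\gamma-\sum_{n=1}^rb_n^-\Big)+\sum_{n=1}^rb_n^+y^n+\sum_{n=1}^rb_n^-(1-y^n)+\Big(\gamma+\sum_{n>r}b_ny^n\Big).\tag{5}$$

The first term is at least $b_0(1-18/25-1/5)>0$. We call the last term the remainder. It belongs to $\gamma\mathcal A$, since $\sum_{n>r}3^n|b_n|\le(3/5)^{r+1}b_0=\gamma/2$. Thus every term of (5) is nonnegative on $(0,1)$.

Select a half and a term with probability proportional to the integral of that term, and continue as follows.

- For the constant term, let $y$ be a fresh uniform.
- For $y^n$, let $y$ be the largest of $n+1$ fresh uniforms.
- For $1-y^n$, draw $n+1$ uniforms. Let $y$ be the first one unless it is the largest, in which case let $y$ be the second.
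- For the remainder, start round $r+1$ on the selected half, with the remainder divided by $\gamma$ as the new $\phi$.

In the third case, $y$ is a uniformly chosen nonmaximal order statistic, so its density is proportional to $1-y^n$. In the first three cases, map $y$ affinely onto the selected subinterval and stop.

The remainder has integral at most $7\gamma/6$, and the left side of (5) has integral at least $4b_0/5$. The probability of continuing from round $r$ is therefore at most $2(3/5)^r$. It follows that more than $r$ rounds occur with probability at most

$$2^r(3/5)^{r(r+1)/2},$$

uniformly in $\phi$. The procedure thus stops almost surely, and (5) shows that it is exact.

In each round, test for the two remainders first. A round that continues then takes at most three steps, and a final round $r$ takes $O(r)$ steps. The total cost is linear in the number of rounds, so it has all exponential moments. □

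### Proof of Theorem 1

The Fourier coefficients $\widehat H(\omega)$ of $H\in L^2([0,1)^\infty)$ are indexed by the finitely supported integer sequences $\omega$. Define

$$\|H\|_{(p)}=\Big(\sum_\omega|\widehat H(\omega)|^p\Big)^{1/p}.$$

By Parseval's identity, $\|H\|_{(2)}=\|H\|_{L^2}$.

**Lemma 1.** *For $1<p\le2$,*

$$\mathbb E\Big[\sup_{m'\ge m}V_{m'}(\alpha)^{p/2}\Big]\le\frac{p}{(p-1)m}\|H\|_{(p)}^p .$$

*Proof.* Parseval's identity in $\Delta$ gives

$$V_{m'}(\alpha)=\sum_{\omega\ne0}|\widehat H(\omega)|^2\Big|\frac1{m'}\sum_{j=1}^{m'}e^{2\pi ij\,\omega\cdot\alpha}\Big|^2 .$$

For $m'\ge m$, the last modulus is at most $\beta_m(\omega\cdot\alpha)$, where $\beta_m(x)=\min\{1,(2m\,\mathrm{dist}(x,\mathbb Z))^{-1}\}$. Since $p\le2$, the supremum is at most $\sum_{\omega\ne0}|\widehat H(\omega)|^p\beta_m(\omega\cdot\alpha)^p$. For $\omega\ne0$, the variable $\omega\cdot\alpha$ is uniform modulo $1$. The claim follows from $\int_0^1\beta_m^p\le p/((p-1)m)$. □

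**Lemma 2.** *For each $q\in(1,2)$ there is a $C_q\ge1$ such that, if $\Omega$ is the intersection of $[0,1)^d$ with $n$ open or closed half-spaces, then*

$$\|\mathbf 1_\Omega\|_{(q)}\le C_q^{\,d+n}.$$

*Proof.* Let $\mathcal F$ denote the Fourier transform on $\mathbb R^d$. Multiplying $v\in L^2(\mathbb R^d)$ by $\mathbf 1\{x_1>0\}$ applies the operator $(I\pm i\mathcal H)/2$ to $\mathcal Fv$, where $\mathcal H$ is the Hilbert transform in the first variable. M. Riesz's theorem states that $\mathcal H$ is bounded on $L^q(\mathbb R)$ [22]. By Fubini's theorem, the same bound holds on $L^q(\mathbb R^d)$.

Rotating or translating $v$ preserves $\|\mathcal Fv\|_{L^q}$. Hence, for every half-space $E$,

$$\|\mathcal F(\mathbf 1_Ev)\|_{L^q}\le r_q\|\mathcal Fv\|_{L^q},$$

where $r_q\ge1$ is independent of $d$ and $E$. This also holds if $E$ is empty or all of $\mathbb R^d$. The transform of $\mathbf 1_{[0,1)}$ has a finite $L^q$ norm $s_q$, because $q>1$. Starting from the cube and applying the inequality $n$ times gives

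$$\|\mathcal F\mathbf 1_\Omega\|_{L^q}\le r_q^ns_q^d .$$

To pass to integer frequencies, fix a smooth compactly supported $\chi$ equal to $1$ on $[0,1]$. Let

$$c_\chi=\sup_{x\in\mathbb R}\sum_{k\in\mathbb Z}|\mathcal F\chi(k-x)|<\infty .$$

Integrating over $x\in[0,1]$ shows that $\|\mathcal F\chi\|_{L^1}\le c_\chi$. With $\Xi=\mathcal F(\chi^{\otimes d})$, we have $\mathcal F\mathbf 1_\Omega=(\mathcal F\mathbf 1_\Omega)*\Xi$. Hölder's inequality gives

$$|\mathcal F\mathbf 1_\Omega(\omega)|^q\le c_\chi^{d(q-1)}\int|\mathcal F\mathbf 1_\Omega(x)|^q\,|\Xi(\omega-x)|\,dx .$$

Summing over $\omega\in\mathbb Z^d$ yields $\|\mathbf 1_\Omega\|_{(q)}\le(c_\chi s_q)^dr_q^n$. □

We now prove the theorem. Substituting the generators into the model gives an affine program with uniform inputs. Denote its run length by $\kappa$, so that $\kappa\ge\tau$. For $k\ge1$, define $H_k$ from $H$ by clipping every factor $\psi(X_i)$ to $[-e^k,e^k]$ and setting the output to zero when $\kappa>k$. Put $H_0=0$.

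*Step 1: the Fourier norm of $H_k$.* There are at most $2^k$ terminal histories with $\kappa\le k$. Each is a polyhedron as in Lemma 2 with $d+n\le k$, and on it all inputs $X_i$ are affine in $U$.

A factor $\rho(\ell)$ equals $\int_0^1\mathbf 1\{\rho(\ell)>x\}\,dx$, which is an average of half-space indicators. A clipped factor $\psi(X_i)$ equals

$$-e^k+\int_{-e^k}^{e^k}\mathbf 1\{\psi(X_i)>x\}\,dx,$$

and each set $\{\psi>x\}$ is a disjoint union of boundedly many intervals. Every factor is therefore a signed mixture, of total mass at most $Ce^k$, of indicators of intersections of two half-spaces. By (A.2), Minkowski's inequality and Lemma 2,

$$\|H_k\|_{(q)}\le2^k\,C_0k^D\,(Ce^k)^D\,C_q^{\,k+2D}\le CL_q^k,\tag{6}$$

where $L_q\ge1$ depends only on $q$ and $D$.

*Step 2: the approximation error.* Let $\kappa_f$ be the run length of the generator for $f$, and put $\Lambda(s)=\max_f\log\mathbb E[e^{s\kappa_f}]$. For $s>0$, Proposition 1 gives $s\le\Lambda(s)<\infty$, and $\Lambda(s)\to0$ as $s\downarrow0$. Take $s,t>0$ with $\Lambda(2s)\le t$. We may assume that $M=\mathbb E[e^{t\tau}]$ is finite.

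Let $\kappa_i$ be the cost of step $i$ of the original program. The products $\prod_{i\le n\wedge\tau}e^{2s\kappa_i-\Lambda(2s)}$ form a nonnegative supermartingale. Fatou's lemma gives $\mathbb E[e^{2s\kappa-\Lambda(2s)\tau}]\le1$, and the Cauchy–Schwarz inequality then gives

$$\mathbb E[e^{s\kappa}]\le M^{1/2}.$$

Let $\Psi$ be the maximum of $1$ and all values $|\psi(X_i)|$ in the run. Bounding the maximum by a sum and conditioning before each draw, we get $\mathbb E[\Psi^r]\le C_r\mathbb E[\tau]\le CM$ for each fixed $r>0$. Markov's inequality now yields

$$\mathbb P(\kappa>k\ \text{or}\ \Psi>e^k)\le CMe^{-sk}.$$

Outside this event, $H=H_k$. Both $|H|$ and $|H_k|$ are at most $Z=C_0\tau^D\Psi^D$, and $\mathbb E[Z^4]\le CM$ by Cauchy–Schwarz. Since $M\ge1$, Hölder's inequality gives

$$\|H-H_k\|_{L^2}\le CMe^{-sk/4}.\tag{7}$$

*Step 3: interpolation.* Let $1/p=\vartheta/q+(1-\vartheta)/2$ with $0<\vartheta<1$. Hölder's inequality for sequences, (6) and (7) give

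$$\|H_{k+1}-H_k\|_{(p)}\le CM\big(L_q^{\vartheta}e^{-s(1-\vartheta)/4}\big)^k.\tag{8}$$

If $p$ is given, take $q=(1+p)/2$. Choose $s$ large enough that the ratio in (8) is less than $1$, and set $t=\Lambda(2s)$.

If $t$ is given, choose $s>0$ with $\Lambda(2s)\le t$ and take $q=3/2$. Choose $\vartheta>0$ small enough that the ratio is less than $1$. This determines $p<2$.

In both cases, $H=\sum_{k\ge0}(H_{k+1}-H_k)$ in $L^2$, so $\|H\|_{(p)}\le CM$. Lemma 1 proves (2).

Finally, (2) implies that $\sum_{n\ge1}n^{-2}2^n\sup_{m\ge2^n}V_m^{p/2}$ has finite expectation. Thus $V_m=O((m^{-1}\log^2m)^{2/p})$ for almost every $\alpha$. This proves (ii) for any $\eta<2/p-1$. Taking a sequence $p\downarrow1$ proves (i). □

### Proof of Corollary 1

**Lemma 3.** *For a GSMP as in Example 1 and any $T,R>0$, the probability that event $n$ occurs by time $T$ is at most $CR^{-n}$. The constant is uniform over initial states and clock readings.*

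*Proof.* Let $n>n_0$. At most $n_0n$ lifetimes are drawn before event $n$. At least $n-n_0$ of the first $n$ events end a lifetime drawn during the run. Lifetimes of the same type occupy disjoint time intervals. Hence, if event $n$ occurs by $T$, some $n-n_0$ of the first $n_0n$ lifetimes have sum at most $n_0T$.

Let $L(x)$ be the maximum of $\mathbb E[e^{-xX}]$ over the lifetime densities. A union bound, Markov's inequality and successive conditioning bound the probability by

$$2^{n_0n}e^{xn_0T}L(x)^{n-n_0}.$$

Since $L(x)\to0$ as $x\to\infty$, we can choose $x$ with $2^{n_0}L(x)\le1/R$. □

The run length is at most a constant times one plus the number of events. Lemma 3 therefore gives all exponential moments over a finite horizon. In the regenerative case, one exponential moment holds by assumption. Theorem 1 gives both claims. □

### Proof of Theorem 2

**Lemma 4.** *Under (A.3), let $P$ be the transition operator of $(\xi_k)$ on the space $\mathcal B$ of bounded measurable functions with the supremum norm. Then $(I-sP)^{-1}$ extends meromorphically to all $s\in\mathbb C$.*

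*Proof.* Let $\lambda$ be the finite measure that combines counting measure on the states with Lebesgue measure on the clock readings in $[0,b]$. Fix $R>1$. Write $P^n=Q+S$, where $Q$ is the contribution of the paths on which event $n$ occurs after time $b$. By Lemma 3, we can choose $n$ so that $\|S\|\le R^{-n}$.

We claim that $Q(x,\cdot)\le C\lambda$ uniformly in $x$. On the paths counted by $Q$, every non-exponential clock still running after event $n$ was drawn during the run. Fix one of the finitely many sequences of events and states of length $n$. Its event times are sums of expired lifetimes and initial readings, so they do not involve the lifetimes of the clocks still running. Each final reading is thus its own lifetime minus a function of the expired lifetimes and initial readings.

Drop the inequalities that define the event sequence, and integrate first over the lifetimes of the running non-exponential clocks. The density of their final readings is bounded by the product of the suprema of the lifetime densities. Summing over the sequences proves the claim.

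It follows that $Q=\bar Q\iota$, where $\iota:\mathcal B\to L^2(\lambda)$ is the natural map and $\bar Q:L^2(\lambda)\to\mathcal B$ is bounded. For $|w|<R^n$, the operator $T(w)=(I-wS)^{-1}$ is analytic in $w$.

Any bounded map $F:L^2(\lambda)\to\mathcal B$ satisfies $\sum_j|Fe_j(x)|^2\le\|F\|^2$ for every $x$ and every orthonormal basis $(e_j)$. Since $\lambda$ is finite, $\iota F$ is Hilbert–Schmidt. In particular, $\iota T(w)\bar Q$ is compact.

The analytic Fredholm theorem [20, Theorem VI.14] states that, for an analytic family of compact operators $\mathcal K(w)$ on a connected domain, $(I-\mathcal K(w))^{-1}$ is meromorphic if it exists at one point. For $\mathcal K(w)=w\,\iota T(w)\bar Q$, it exists at $w=0$. The identity

$$(I-wP^n)^{-1}=T+wT\bar Q\,(I-w\,\iota T\bar Q)^{-1}\iota T,$$

valid for small $w$, therefore gives a meromorphic extension to $|w|<R^n$. Finally,

$$(I-sP)^{-1}=\sum_{j<n}s^jP^j\,(I-s^nP^n)^{-1}$$

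extends to $|s|<R$, and $R$ was arbitrary. □

**Lemma 5.** *Let $R>1$. Suppose $B$ is meromorphic near $\{|s|\le R\}$, has no pole at $0$ or $1$, and has real Taylor coefficients. There are constants $C$ and $K_0$ such that, if $K\ge K_0$ and $\|\widetilde B-[B]_K\|_1\le R^{-K}$, every solution $\tilde v$ of (3) satisfies*

$$\big|[\tilde v\widetilde B]_K(1)-B(1)\big|\le CR^{-K}.$$

*Proof.* Choose a real polynomial $v$ with $v(1)=1$ that cancels the poles of $B$ in the closed disc. Then $u=vB$ has $\|u\|_R<\infty$. Let $K_0=\deg v$ and $c=2\|v\|_R+\|u\|_R$.

The norms are submultiplicative, and the hypothesis gives $\|\widetilde B-[B]_K\|_R\le1$. Thus $v$ is feasible in (3), with objective value at most $c$. Writing $\tilde u=[\tilde v\widetilde B]_K$, we obtain $\|\tilde v\|_R+\|\tilde u\|_R\le c$.

Put $E=\tilde uv-u\tilde v$. Then

$$E(1)=\tilde u(1)-B(1),\qquad\|E\|_R\le c^2,\qquad[E]_K=[v\tilde v(\widetilde B-B)]_K .$$

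By the third relation, the terms of degree at most $K$ contribute at most $c^2R^{-K}$ to $|E(1)|$. By the second, the remaining terms also contribute at most $c^2R^{-K}$. □

To prove the theorem, let $\nu$ be the law of $\xi_0$. By (A.4) and Lemma 4,

$$B(s)=(1-s)\sum_{k\ge0}a_ks^k=(1-s)\,\nu(I-sP)^{-1}h$$

is meromorphic in $\mathbb C$. Since $(a_k)$ is bounded, $B(s)$ stays bounded as $s\uparrow1$, so there is no pole at $1$. For a bounded sequence, Abel convergence implies Cesàro convergence to the same limit [9]. Hence $\mu_\infty$ exists and equals $B(1)$.

Take $1/p=1-\epsilon/3$. The program for $Y_k$ has at most $C(k+1)$ steps. By (2) and Jensen's inequality, there is a $\Gamma>1$, independent of $k$ and $R$, such that

$$\mathbb E|\hat a_k-a_k|\le C\Gamma^km^{-1+\epsilon/3}.$$

Set $R_0=\Gamma^{3/\epsilon}$. For $R\ge R_0$ we have $\Gamma^K\le m^{\epsilon/3}$, and summing over $k\le K$ gives

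$$\mathbb E\|\widetilde B-[B]_K\|_1\le Cm^{-1+2\epsilon/3}.$$

Also, $m^{-1+\epsilon}\le R^{-K}\le Rm^{-1+\epsilon}$. For large $m$, Markov's inequality shows that the hypothesis of Lemma 5 fails with probability at most $Cm^{-\epsilon/3}$. That lemma completes the proof. □

### Proof of Theorem 3

(a) Fix the points and all other randomness. As $z$ varies, the estimator takes at most $m+1$ values. The set of $z$ within $1/(4m+4)$ of these values has measure at most $1/2$. Fubini's theorem gives the claim.

(b) Choose $k$ with $2m\le2^k<4m$. The program draws $U_1$ and returns zero if $U_1>e^{-tk}$. Otherwise, it uses $k$ tests to locate $U_1$ among $2^k$ equal subintervals of $[0,e^{-tk}]$, and it returns a sign attached to that subinterval. Then $\mathbb E[e^{t\tau}]\le2e^{2t}$.

Choose the signs independently at random. After $m$ evaluations, some number $n\ge m$ of them remain unseen. Their sum $\Sigma$ is conditionally a sum of independent signs, and it contributes $e^{-tk}2^{-k}\Sigma$ to $\mu$. By the Paley–Zygmund inequality and symmetry, each of the events $\Sigma\ge\sqrt n/2$ and $\Sigma\le-\sqrt n/2$ has conditional probability at least $3/32$. On one of them, the error is at least

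$$e^{-tk}2^{-k}\sqrt m/2\ge\tfrac18m^{-1/2}(4m)^{-t/\log2}.$$

Averaging gives a fixed choice of signs with the stated property.

(c) Fix $d\ge2$. Conditioning on the scrambles of the first $d$ coordinates cannot increase the variance, and it replaces the integrand by $\mathbb E[Y\mid u_1,\dots,u_d]$. Up to terms that do not involve $u_d$, this function is

$$w(u)=\mathbf 1\{u_1\cdots u_d\ge e^{-1}\}\big(2+\log(u_1\cdots u_d)\big).$$

Owen's variance formula [17], which also holds for Matoušek's scrambling [16], is a sum of nonnegative terms. Keeping those with the same level $l$ in all $d$ coordinates gives the lower bound

$$\frac1m\sum_{l\ge0}\Gamma_l\sigma_l^2,\qquad\sigma_l^2=\sum_Q|Q|^{-1}\Big(\int_Qw\,s_Q\Big)^2 .\tag{9}$$

Here $Q$ ranges over the dyadic cubes of side $2^{-l}$, and $s_Q=\pm1$ is the product of the $d$ Haar signs on $Q$. The number $m\Gamma_l\ge0$ is a sum, over ordered pairs of unscrambled points, of a product of $d$ factors. The factor for a coordinate is $1$, $-1$ or $0$ according to whether the pair shares more than $l$, exactly $l$, or fewer than $l$ leading digits in that coordinate.

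The first $d$ Sobol' coordinates form a $(t_d,n,d)$-net, with $t_d$ independent of $n$ [4]. So a cube of level at least $l_0=\lceil n/d\rceil$ contains at most $L=2^{t_d}$ points. A pair contributes negatively at no more than one level, and each diagonal pair contributes $1$ at every level. Therefore

$$\sum_{l=l_0}^{l_0+L-1}\Gamma_l\ge L-(L-1)=1.\tag{10}$$

It remains to bound $\sigma_l^2$ from below. The function $w$ vanishes below the graph $u_d=\zeta(u')=e^{-1}/(u_1\cdots u_{d-1})$ and is at least $1$ above it. The point of the graph with $u_2=\dots=u_d=1.015\,u_1$ lies inside the unit cube. In a fixed neighborhood of this point,

$$-\partial_1\zeta\in[1.01,1.02],\qquad-\partial_i\zeta\in[0.9,1.1]\quad(i<d).$$

Consider a dyadic cube $Q$ in this neighborhood whose upper corner $v$ satisfies $2^l(v_d-\zeta(v'))\in[0.3,0.4]$. Write its points as $v-2^{-l}y$ with $y\in[0,1]^d$. By the mean value theorem, the part above the graph contains the simplex $\sum_iy_i\le1/4$. This part also lies in $\{\max_iy_i<1/2\}$, where $s_Q$ is constant. Hence

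$$\Big|\int_Qw\,s_Q\Big|\ge\frac{4^{-d}}{d!}|Q| .$$

When $v_1$ increases by $2^{-l}$, the number $2^l\zeta(v')$ decreases modulo $1$ by between $0.01$ and $0.02$. Among any $101$ consecutive values of $v_1$, at least one therefore gives such a cube. For large $l$, there are at least $c_d2^{l(d-1)}$ of these cubes, so $\sigma_l^2\ge c_d'2^{-l}$, with $c_d,c_d'>0$.

Combining this with (9) and (10) bounds the variance below by a positive multiple of $m^{-1-1/d}$. Taking $d>1/\epsilon$ completes the proof. □
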